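# Tabular Weighted QMIX Can Cycle with a Single Agent: A Sharp Limit on Down-Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted QMIX trains two value functions on one target. The first selects actions and down-weights some samples by a factor $\alpha<1$. The second is unweighted and evaluates the selected actions. The theory of the algorithm assumes exact, simultaneous updates. We determine how far it extends to learning from samples in the most favourable setting: tabular values, deterministic dynamics and one agent, so that monotonicity imposes no restriction. Let $\kappa=(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. If the discount factor satisfies $\gamma(1+\kappa)<1$, every weighting with values in $[\alpha,1]$ converges to $Q^*$, given vanishing step sizes and sufficient exploration. If $\gamma(1+\kappa)>1$, both published weightings cycle forever on a three-state task under a suitable order of samples. The failure survives independent sampling from a fixed, non-uniform distribution. With small step sizes and suitable initial tables, the optimistic weighting can cycle with high probability whenever $\gamma>(1+\sqrt\alpha)/2$, and the central weighting can do so for every $\alpha<1$ once $\gamma$ is close to $1$. Removing either the weighting or the second value function restores convergence in this setting.

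## 1 Introduction

Cooperative agents are often trained centrally and then deployed with decentralised policies. QMIX [1] supports this by restricting the joint action value $Q_{tot}$ to be monotonic in per-agent utilities. Because the restriction can produce a poor greedy policy, Rashid et al. [2] introduced Weighted QMIX. It gives less promising joint actions a weight $\alpha<1$ in the loss for $Q_{tot}$, and it bootstraps from a second, unrestricted estimate $\hat Q^*$.

Their Corollary 1 states that, for a suitably small $\alpha$, an idealised form of the algorithm has $Q^*$ as its unique fixed point. That form updates all state-action pairs at once and solves each regression exactly. The practical algorithm takes small steps on sampled transitions. For tabular $Q$-learning, passing from the first kind of update to the second preserves convergence [3, 4]. We ask whether the guarantee for Weighted QMIX can be improved in the same way.

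Known failures of Weighted QMIX come from payoffs that $Q_{tot}$ cannot represent [5, 6, 7]. We remove that obstacle by studying tabular learning in deterministic tasks with one agent. A different obstacle remains. The weighting makes $Q_{tot}$ follow a falling target more slowly than $\hat Q^*$ does. The algorithm may then select an action by its old, high value and bootstrap from its new, low value. This amplifies errors, and discounting may be too weak to compensate.

We find the exact amplification factor $1+\kappa$. Convergence under every sufficiently exploratory order of samples holds if $\gamma(1+\kappa)<1$ and fails if $\gamma(1+\kappa)>1$ (Theorems 1 and 2). We then construct tasks in which, from suitable initial tables, the algorithm sustains an oscillation under independent sampling from a fixed distribution (Theorems 3 and 4). For the optimistic weighting, this locates the critical horizon under independent sampling to within a factor $4/e$.

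These results leave little room for weighting. The analysis in [2] takes $\alpha$ smaller than the reciprocal of the number of joint actions, and its main experiments use $\alpha\le0.75$. At $\gamma=0.99$, the optimistic weighting can cycle under independent sampling for every $\alpha<0.9604$.

## 2 Background

We consider a finite MDP with deterministic rewards $r(s,u)$, deterministic transitions and discount factor $\gamma\in(0,1)$. Terminal states have value zero. The optimal value functions are $Q^*$ and $V^*$. Throughout, $\alpha\in(0,1)$.

There is one agent and the mixing function is the identity, so $Q_{tot}$ can be any table. The same model describes a fully observable team in which only one agent has a choice in each state. Any general guarantee for tabular Weighted QMIX must cover this case.

### 2.1 Weighted QMIX

Write $q$ for $Q_{tot}$ and $\hat Q$ for $\hat Q^*$. The greedy action and its evaluation are
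$$
\hat u(s)\in\arg\max_u q(s,u),\qquad V(s)=\hat Q(s,\hat u(s)),
$$
with ties broken by any fixed rule. A transition $(s,u,s')$ has target $y=r(s,u)+\gamma V(s')$. The losses are $w\,(q(s,u)-y)^2$ and $(\hat Q(s,u)-y)^2$. The two practical weightings of [2] are:

- **Central (CW):** $w=1$ if $u=\hat u(s)$ or $y>V(s)$, and $w=\alpha$ otherwise.
- **Optimistic (OW):** $w=1$ if $y>q(s,u)$, and $w=\alpha$ otherwise.

## 3 Incremental Weighted QMIX

At step $t$ the algorithm receives a pair $(s_t,u_t)$, computes $y_t$ and $w_t$ from the current tables, and takes one gradient step on each loss:
$$
\begin{aligned}
q(s_t,u_t)&\leftarrow q(s_t,u_t)+\eta_t w_t\,\bigl(y_t-q(s_t,u_t)\bigr),\\
\hat Q(s_t,u_t)&\leftarrow \hat Q(s_t,u_t)+\eta_t\,\bigl(y_t-\hat Q(s_t,u_t)\bigr).
\end{aligned}\tag{1}
$$
A schedule of pairs and step sizes is *admissible* if $\eta_t\in(0,1]$, $\eta_t\to0$, and the step sizes applied to each pair have infinite sum.

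### 3.1 Properties of the update

**The idealised operator is value iteration.** Every table is representable, so exact minimisation sets both $q$ and $\hat Q$ equal to the target, whatever the weights. The idealised algorithm therefore converges for all $\alpha$ and $\gamma$.

**The weighting separates the tables.** Suppose both entries of a pair start at $0$, the target is $-1$, and the weight is $\alpha$. After small steps of total size $T$, the entries differ by about $e^{-\alpha T}-e^{-T}$. The maximum over $T$ is
$$
\kappa=(1-\alpha)\,\alpha^{\alpha/(1-\alpha)}.
$$

**Separation enters the bootstrap.** For an optimal action $u^*$, the inequality $q(s,\hat u)\ge q(s,u^*)$ gives
$$
V^*(s)-V(s)\le (Q^*-q)(s,u^*)+(q-\hat Q)(s,\hat u).\tag{2}
$$
In $Q$-learning the last term vanishes. Here a target error of size $E$ can contribute $E$ through the first term and a further $\kappa E$ through the second.

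## 4 Arbitrary Exploration

We show that $1+\kappa$ is the exact worst-case amplification. All proofs are in Appendix B.

**Theorem 1.** *Suppose $\gamma(1+\kappa)<1$. In every finite deterministic MDP, for all initial tables, all admissible schedules and all weights $w_t\in[\alpha,1]$, both tables in (1) converge to $Q^*$.*

The weights may depend on the entire history, so Theorem 1 also covers weightings more elaborate than CW and OW.

Call a sample *inferior* if $u\ne\hat u(s)$, $y\le V(s)$ and $y\le q(s,u)$. Both CW and OW give inferior samples weight $\alpha$.

**Theorem 2.** *Suppose $\gamma(1+\kappa)>1$ and $L\ge3$. There is a deterministic MDP with $L$ states and two actions with the following property. For any step sizes $\eta_t\in(0,1]$ with $\eta_t\to0$ and $\sum_t\eta_t=\infty$, there is an admissible schedule such that, from zero tables and for every weighting in $[\alpha,1]$ that gives inferior samples weight $\alpha$:*

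1. *neither table converges, and the greedy action changes infinitely often in every state;*
2. *at every sufficiently late step, the greedy action is strictly suboptimal in at least $L-2$ states.*

The threshold $1/(1+\kappa)$ tends to $1$ as $\alpha\to1$ and to $1/2$ as $\alpha\to0$.

The ablations in [2] suggest that the weighting and $\hat Q^*$ are useful only in combination. The instability also needs both.

**Corollary 1.** *In every finite deterministic MDP, for every $\gamma<1$, every admissible schedule and all weights in $[\alpha,1]$, each of the following changes to (1) gives convergence to $Q^*$: setting $w_t=1$; bootstrapping from $\max_u q(s',u)$; or applying $w_t$ to both updates.*

## 5 Sampling from a Fixed Distribution

The schedule in Theorem 2 is carefully timed, and one might expect random replay to destroy that timing. We therefore draw the pairs independently from a fixed distribution $\mu$. We also allow separately tuned learning rates, replacing $\eta_t$ by $c\eta_t$ in the update of $q$ for a constant $c>0$.

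We call a weighting *unstable under replay* at $(\alpha,\gamma,c)$ if there exist a finite deterministic MDP with at most two actions per state, a distribution $\mu$ of full support, a nonempty open set of initial tables and a constant $C$ such that the following holds. From any of these tables, for any deterministic positive step sizes with $\sum_t\eta_t=\infty$, with probability at least $1-C\sum_t\eta_t^2$, neither table converges and the greedy action changes infinitely often in every state with two actions.

For $\eta_t=1/(t+t_0)$, this probability tends to $1$ as $t_0\to\infty$.

**Theorem 3.** *OW is unstable under replay whenever $\gamma>(1+\sqrt\alpha)/2$, for every $c>0$.*

**Theorem 4.** *For every $\alpha\in(0,1)$ and $c>0$ there is a $\gamma_0<1$ such that CW is unstable under replay for all $\gamma\in(\gamma_0,1)$.*

Both examples are chains. A frequently sampled action moves down the chain, and a rarely sampled action returns to the top. If the value at the top oscillates, then $\hat Q$ learns the mean target of the rare action, while $q$ learns something higher. A state that switches to the rare action therefore suffers a drop in value. This makes the state above it switch too, and the drops accumulate along the chain. The bottom state reverses its choice in response to the change at the top, which starts the next wave. The oscillation and the gap between the tables thus maintain each other.

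**Corollary 2.** *Let $\lambda=(1-\sqrt\alpha)/(1+\sqrt\alpha)$. Consider OW in finite deterministic MDPs with $c=1$, independent full-support sampling, and deterministic step sizes in $(0,1]$ with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. It converges almost surely to $Q^*$ if $\gamma/(1-\gamma)<1/\kappa$, and it is unstable under replay if $\gamma/(1-\gamma)>1/\lambda$. For every $\alpha$, we have $1<\kappa/\lambda<4/e$.*

| $\alpha$ | Exact threshold on $\gamma$ for arbitrary schedules | OW is unstable under replay above |
|---|---|---|
| 0.1 | 0.589 | 0.658 |
| 0.5 | 0.800 | 0.854 |
| 0.75 | 0.905 | 0.933 |

*Table 1: Thresholds, to three decimals, for the weights selected in [2].*

## 6 Conclusions and Future Work

Even with no representational limitation, incremental Weighted QMIX converges in all deterministic tasks and under all admissible schedules only if its weighting is mild. As $\gamma\to1$, the critical value of $1-\alpha$ is asymptotic to $e(1-\gamma)$. For OW, independent sampling cannot raise it above $4\gamma(1-\gamma)$.

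We have not decided the boundary case $\gamma(1+\kappa)=1$ or found the exact thresholds under replay. Our replay examples use non-uniform sampling and unequal initial tables, and we do not know whether either is necessary. Rashid et al. [2] report that small $\alpha$ harms performance. Our results give a possible mechanism, but do not show that it operates in their deep networks. Corollary 1 suggests a test: apply the weight to both losses.

## A Related Work

The closest analysis of Weighted QMIX is that of Tao et al. [5], who give a matrix game in which the optimal action is not a stable point of CW for any $\alpha$. Wan et al. [6] and Liu et al. [7] also report failures on non-monotonic payoffs. These failures disappear when every table is representable. Several later methods redesign the weighting while retaining an unrestricted critic [7, 8, 9]. We know of no earlier convergence threshold in terms of the weight.

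**Relationship to asynchronous policy iteration.** Williams and Baird [10] showed that policy iteration can cycle on a ring of states when evaluation and improvement steps are badly ordered. Bertsekas and Yu [11] give a convergent modification. Optimistic policy iteration can also cycle under non-uniform updates [12]. Theorem 2 borrows the ring from [10] and uses reward shaping [16] to start from zero tables. The schedule in [10] may evaluate a state while withholding improvement. In (1), each sample moves both tables towards the same target, at rates that may be arbitrarily close.

**Relationship to hysteretic learning.** The OW update of $q$ is that of hysteretic $Q$-learning [13], as noted in [2]. On random targets it estimates an expectile [14], which is a familiar source of bias in stochastic tasks. Our tasks are deterministic, and the algorithm itself generates the variation in its targets. Oscillation in negative-feedback loops of switches is classical [15], and Proposition 2 is a standard stochastic approximation argument.

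## B Proof of Theorems

### B.1 Arbitrary exploration

**Proposition 1.** *Let $\eta_j\in(0,1]$, $\eta_j\to0$, $\sum_j\eta_j=\infty$ and $w_j\in[\alpha,1]$. Let $(h_j)$ be bounded, with all limit points in $[A,B]$, and let*
$$
x_{j+1}=x_j+\eta_jw_j(h_j-x_j),\qquad z_{j+1}=z_j+\eta_j(h_j-z_j).
$$
*Then all limit points of $(x_j)$ and $(z_j)$ lie in $[A,B]$, and $\limsup_j(z_j-x_j)\le\kappa(B-A)$.*

*Proof.* Fix $\delta>0$. Eventually $h_j\in[A-\delta,B+\delta]$. Each later step multiplies the distances of $x_j$ and $z_j$ from this interval by at most $1-\alpha\eta_j$. Since $\delta$ is arbitrary, the first claim follows.

Rescale $[A-\delta,B+\delta]$ to $[0,1]$. By the first claim, $x_j,h_j\in[0,1]$ for large $j$. Let $\varphi(x)=1-(1-x)^{1/\alpha}$. This function is increasing, concave and continuously differentiable on $[0,1]$, and $\varphi(x)\ge x$. We claim that
$$
h-\varphi(x)\le w\,\varphi'(x)(h-x)\qquad\text{for }x,h\in[0,1],\ w\in[\alpha,1].\tag{3}
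$$
Both sides are affine in $h$, so it suffices to check the endpoints. At $h=1$, we have $1-\varphi(x)=\alpha\varphi'(x)(1-x)\le w\varphi'(x)(1-x)$. At $h=0$, concavity gives $\varphi(x)\ge x\varphi'(x)\ge wx\varphi'(x)$.

Put $\Psi_j=z_j-\varphi(x_j)$. Uniform continuity of $\varphi'$ and (3) give
$$
\Psi_{j+1}=\Psi_j+\eta_j\bigl[h_j-z_j-w_j\varphi'(x_j)(h_j-x_j)\bigr]+o(\eta_j)\le(1-\eta_j)\Psi_j+o(\eta_j).
$$
Hence $\limsup\Psi_j\le0$. Finally, $\max_x(\varphi(x)-x)=\max_{p\in[0,1]}(p-p^{1/\alpha})=\kappa$. Undo the rescaling and let $\delta\to0$. ∎

In this subsection write $x=Q^*-q$, $z=Q^*-\hat Q$ and $v=V^*-V$. Along the updates of one pair, $x$ and $z$ obey the recursions of Proposition 1 with $h=\gamma v(s')$. Each update is a convex combination, so the tables are bounded by the larger of their initial magnitude and $\max|r|/(1-\gamma)$.

**Proof of Theorem 1.** Let $A=\min\{0,\min_s\liminf_t v_t(s)\}$ and $B=\max\{0,\max_s\limsup_t v_t(s)\}$. By Proposition 1, all limit points of entries of $x$ and $z$ lie in $[\gamma A,\gamma B]$.

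Since $v(s)\ge z(s,\hat u(s))$, we have $A\ge\gamma A$, so $A=0$. Proposition 1 and (2) now give $B\le\gamma B+\kappa\gamma B$, so $B=0$. Thus $x$ and $z$ tend to zero. ∎

**Proof of Corollary 1.** If both tables use the same admissible step sizes, then $z-x\to0$, and the preceding proof applies with $0$ in place of $\kappa$. This covers the first change. It also covers the third, because the step sizes $\eta_tw_t$ are admissible. The second change produces the same $q$ as the third does from equal initial tables. ∎

**Proof of Theorem 2.** Put $p=\alpha^{\alpha/(1-\alpha)}$ and $T^*=\ln(1/\alpha)/(1-\alpha)$, so that $e^{-\alpha T^*}=p$ and $e^{-T^*}=\alpha p$. Let
$$
g=1/\gamma-1+\alpha p>0.
$$
The hypothesis $\gamma(1+\kappa)>1$ is equivalent to $g<p$.

*The task.* The states are the integers modulo $L$. Both actions, $a$ and $b$, move from $k$ to $k-1$. Set $\Phi_{L-1}=\gamma^{-2}$ and $\Phi_k=0$ otherwise, and let
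$$
r(k,a)=\Phi_k-\gamma\Phi_{k-1},\qquad r(k,b)=r(k,a)-g.
$$
Then $Q^*(k,a)=\Phi_k$ and $Q^*(k,b)=\Phi_k-g$.

Denote the four errors at state $k$ by $x_a,x_b,z_a,z_b$. If $x_a<g+x_b$, then $a$ is greedy and $v(k)=z_a$. If $x_a>g+x_b$, then $b$ is greedy and $v(k)=g+z_b$. Updates at $k$ move these errors towards $h=\gamma v(k-1)$ and leave $h$ unchanged.

Let $\delta=\frac13\min\{g,\,p-g,\,1-p\}$ and $\theta=(1-\gamma)\delta/2$. Call $k$ *clean* if its four errors have magnitude at most $\gamma\delta+\theta$. In a clean state, $a$ is greedy and $|v(k)|\le\delta$. Call $k$ *spoilt* if $|v(k)-1/\gamma|\le\delta$. By boundedness, there is a $T$ such that consecutive updates of one pair, of total step size at least $T$, bring both its errors within $\theta$ of $h$. We use two operations.

*Refresh$(k)$.* Update $(k,a)$ and then $(k,b)$, each for total step size at least $T$. If $|v(k-1)|\le\delta$, this makes $k$ clean.

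*Spoil$(k)$.* Update $(k,b)$ until the total step size first reaches $T^*$. Then update $(k,a)$ for total step size at least $T$.

We claim that if $k$ is clean, $k-1$ is spoilt and the steps are small enough, then Spoil$(k)$ leaves $k$ spoilt with $b$ greedy. Here $|h-1|\le\gamma\delta$. During the updates of $b$, the error $x_b$ increases without passing $h$, so $a$ stays greedy and $y\le q(k,b)$. Also $y=\Phi_k-g-h\le\Phi_k-z_a=V(k)$. These samples are therefore inferior and have weight $\alpha$.

For small steps, the products $\prod(1-\alpha\eta_t)$ and $\prod(1-\eta_t)$ over these updates are within $\theta$ of $p$ and $\alpha p$ respectively. Since $\gamma\delta+2\theta=\delta$, the operation ends with
$$
|x_b-(1-p)|\le\delta,\qquad |z_b-(1-\alpha p)|\le\delta,\qquad |x_a-1|\le\delta.
$$
Thus $x_a-g-x_b\ge p-g-2\delta>0$, so $b$ is greedy. Moreover, $v(k)=g+z_b$ is within $\delta$ of $g+1-\alpha p=1/\gamma$. This proves the claim.

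*The schedule.* Update $(1,a)$ until all remaining step sizes are small enough. Its target is zero, so nothing changes and $v(k)=\Phi_k$ for all $k$. Now Refresh$(1)$ makes state $1$ clean. Next, Refresh$(0)$ brings all four errors at $0$ within $\theta$ of $1/\gamma$, which leaves $a$ greedy and makes $0$ spoilt.

In rounds $k=1,2,\dots$, perform Refresh$(k+1)$ and then Spoil$(k)$. The states $k-1,k,k+1$ are distinct, so by induction round $k$ begins with $k$ clean and $k-1$ spoilt. Every pair receives total step size at least $T$ in every $L$ rounds, so the schedule is admissible.

Each state alternates between the two greedy actions. Its errors $x_b,z_b$ are infinitely often at most $\delta$ and infinitely often at least $1-p-\delta>\delta$. After $L$ rounds, the last operation on every state other than $k$ and $k+1$ was Spoil, so $b$ is greedy there. ∎

### B.2 The chain

Theorems 3 and 4 use states $0,\dots,L+D$.

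- Action $a$ is available everywhere and has reward $0$. It moves from $k$ to $k-1$, and at state $0$ it ends the episode.
- Action $b$ is available in states $k\le L$. It has reward $\rho-g_k$, where $g_0=0$, and moves to $L+D$.

Set $\mu(k,a)=1/N$ and $\mu(k,b)=\varepsilon/N$, where $N$ normalises $\mu$.

Let step $t$ occupy an interval of length $\eta_t/N$ on a continuous time axis $\tau$. During that interval put
$$
v_k=-V_t(k),\qquad h_0=0,\qquad h_k=\gamma v_{k-1},\qquad H=\gamma v_{L+D}-\rho.
$$
The negated targets of $(k,a)$ and $(k,b)$ are $h_k$ and $g_k+H$. We define auxiliary variables driven by these actual, random targets:
$$
\begin{aligned}
\dot x_k&=\psi_{k,a}(h_k-x_k),&\qquad \dot z_k&=h_k-z_k,\\
\dot X_k&=\varepsilon\,\psi_{k,b}(H-X_k),&\qquad \dot Z&=\varepsilon(H-Z).
\end{aligned}\tag{4}
$$
For OW, every $\psi_{k,u}$ is the function $\psi(e)=c\min\{\alpha e,e\}$. For CW, $\psi_{k,u}(e)=c\,w_t(k,u)\,e$, where $w_t(k,u)$ is the weight the pair would receive if sampled at step $t$. The initial values are $x_k=z_k=0$, $X_k=3\xi$ and $Z=Z^*$, where $\xi>0$ and $Z^*$ are chosen below.

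**Proposition 2.** *Suppose the entries $-q(k,a)$, $-\hat Q(k,a)$, $-q(k,b)$, $-\hat Q(k,b)$ start within $\xi/2$ of $x_k$, $z_k$, $g_k+X_k$, $g_k+Z$ respectively. There is a $C$, independent of the step sizes, such that with probability at least $1-C\sum\eta_t^2$ they remain within $\xi$ of these variables at all times.*

*Proof.* By enlarging $C$, we may assume that $\sum\eta_t^2$ is as small as we wish. In particular $\max\{1,c\}\eta_t\le1$, so all quantities are bounded.

Consider a negated entry $U_t$ with negated target $Y_t$. Let $I_t$ indicate that its pair is sampled, which has probability $\mu_0$. Then $U_{t+1}=U_t+\eta_tI_t\chi_t(Y_t-U_t)$, where $\chi_t$ is the relevant $\psi$ or the identity. Both $Y_t$ and $\chi_t$ are determined before the sample is drawn. The corresponding auxiliary variable satisfies $\bar U_{t+1}=\bar U_t+\eta_t\mu_0\chi_t(Y_t-\bar U_t)+O(\eta_t^2)$.

Since $\chi_t$ is nondecreasing and $\max\{1,c\}$-Lipschitz, $\Delta_t=U_t-\bar U_t$ satisfies
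$$
\Delta_{t+1}=(1-\beta_t)\Delta_t+n_t,\qquad n_t=\eta_t(I_t-\mu_0)\chi_t(Y_t-U_t)+O(\eta_t^2),
$$
for some $\beta_t\in[0,1]$. Let $M_t=\sum_{j<t}n_j$. By the $L^2$ maximal inequality for martingales, $\sup_t|M_t|\le\xi/4$ except with probability $O(\sum\eta_t^2)$. On this event, the identity
$$
\Delta_{t+1}-M_{t+1}=(1-\beta_t)(\Delta_t-M_t)-\beta_tM_t
$$
gives $|\Delta_t-M_t|\le\xi/2$, and so $|\Delta_t|\le3\xi/4$. The auxiliary variable moves by at most $\xi/4$ within a step. A union bound over the entries finishes the proof. ∎

From now on we work on this event, and the arguments are deterministic. Call a state *on* if $b$ is greedy there, and *off* otherwise. Then
$$
|v_k-g_k-Z|\le\xi\ \text{ if $k$ is on},\qquad |v_k-z_k|\le\xi\ \text{ if $k$ is off}.\tag{5}
$$
For $k\le L$, we also have
$$
k\text{ is on if }x_k-g_k>X_k+2\xi,\qquad k\text{ is off if }x_k-g_k<X_k-2\xi.\tag{6}
$$
Since $x_0=z_0=0$ at all times, state $0$ is on if $X_0<-2\xi$ and off if $X_0>2\xi$. For $\tau<0$, we declare every state off, set $v_k=x_k=z_k=0$, and hold $X_k$ and $Z$ at their initial values. This is consistent with (5), (6) and the equations for $x_k$ and $z_k$.

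### B.3 Optimistic weighting

**Proof of Theorem 3.** Take $D=0$ and $g_k=\gamma(g_{k-1}+1)$, so that $g_k$ increases to $g=\gamma/(1-\gamma)$. All the $X_k$ solve the same equation from the same initial value, and we write $X$ for them.

*Step 1: constants.* With $\lambda$ as in Corollary 2, the hypothesis on $\gamma$ says that $\lambda g>1$. Since $\gamma(g+1)=g$, we can fix $Z^*\in(1,2)$ with $\lambda\gamma(g+Z^*)>Z^*$. Define
$$
F(\rho,\sigma)=\frac{(1-\alpha)\rho\sigma}{\rho+\alpha\sigma}.
$$
On the segment $\rho+\sigma=\gamma(g+Z^*)$, this function tends to $0$ as $\rho\to0$. At $\rho=\sqrt\alpha\,\sigma$, it equals $\lambda(\rho+\sigma)>Z^*$. Choose $\rho$ at an intermediate point where $F=Z^*$, and put
$$
\sigma(Z)=\gamma(g+Z)-\rho,\qquad f(Z)=F(\rho,\sigma(Z)).
$$
Since $F<\sigma$, we have $\sigma(Z^*)>Z^*$, and hence $\sigma>1$ on $(1,2)$. As $0\le\partial_\sigma F\le1$,
$$
|f(Z)-Z^*|\le\gamma|Z-Z^*|\qquad\text{on }(1,2).\tag{7}
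$$
Fix $\omega>0$ with $I=[Z^*-2\omega,Z^*+2\omega]\subset(1,2)$.

In this proof, *constants*, including those in $O(\cdot)$, depend only on $\alpha,\gamma,c$. We choose, in order, a small $\delta$, large $J$ and $T$, a large $L$, a small $\varepsilon$ and a small $\xi<\varepsilon$.

*Step 2: each state follows the one below it.* Suppose that $Z\in I$ and $|X|\le1$ at all times so far. Induction on $k$, using (4) and (5), gives
$$
-g\xi\le x_k,z_k\le g_k+\gamma,\qquad -(g+1)\xi\le v_k\le g_k+2.
$$
Indeed, the bounds on $v_{k-1}$ place $h_k$ in $[-g\xi,\,g_k+\gamma]$. Put $e_k=x_k-g_k$. A constant $B$ then bounds $|e_k|$, $|z_k|$, $|h_k|$, $|H|$, $|\dot e_k|$, $|\dot X|/\varepsilon$ and $|\dot Z|/\varepsilon$.

If $k-1$ is on, then $h_k\ge g_k+\gamma(Z-1-\xi)$. If it is off, then $h_k\le g_k-\gamma(1-\gamma-\xi)$. So there is a constant $m\in(0,\gamma)$ such that
$$
h_k\ge g_k+2m\ \text{ if $k-1$ is on},\qquad h_k\le g_k-2m\ \text{ if $k-1$ is off}.\tag{8}
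$$
Define the constants
$$
\nu=c\alpha\min\{m,\tfrac\rho2,\tfrac12\},\qquad \theta=\frac m{2B},\qquad \zeta=\min\{\tfrac m2,\tfrac{\nu\theta}2,\tfrac\rho4,\tfrac14\}.
$$
By (8),
$$
\dot e_k\ge\nu\ \text{ if $k-1$ is on and }e_k\le m,\qquad \dot e_k\le-\nu\ \text{ if $k-1$ is off and }e_k\ge-m.\tag{9}
$$
While $|X|+2\xi<\zeta$, state $k\ge1$ is on if $e_k\ge\zeta$ and off if $e_k\le-\zeta$.

Say that the top is *steadily on* at time $\tau$ if states $L-J,\dots,L$ are all on throughout $[\tau-T,\tau]$. Define *steadily off* likewise. Our choices ensure that
$$
|H-\sigma(Z)|\le\delta\ \text{ if steadily on},\qquad |H+\rho|\le\delta\ \text{ if steadily off}.\tag{10}
$$
The first estimate follows from (5) and $g_L\to g$. For the second, split $[\tau-T,\tau]$ into $J$ equal intervals. Applying the equation for $z_k$ to successive states on successive intervals gives
$$
|z_L(\tau)|\le\gamma^JB+\frac{\xi+Be^{-T/J}}{1-\gamma},
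$$
which is as small as we wish. We also take $2Be^{-T}\le m$ and $\delta\le\min\{\rho,1\}/4$. While $|X|\le\zeta$, it follows that $\dot X\ge\varepsilon\nu$ if the top is steadily on, and $\dot X\le-\varepsilon\nu$ if it is steadily off.

*Step 3: one wave.* Call a time *off-settled* if $X=3\xi$, the top is steadily off, and $e_k\le-m$ for all $k\ge1$. Call it *on-settled* if $X=-3\xi$, the top is steadily on, and $e_k\ge m$ for all $k\ge1$. Time $0$ is off-settled. Put $C_1=\theta+(B+m)/\nu$ and $C_2=3C_1(1+B/\nu)$.

Suppose that $\tau_0$ is settled, that the assumptions of Step 2 hold up to $\tau_0$, and that $|Z(\tau_0)-Z^*|\le3\omega/2$. We claim that there is a settled time $\tau_1$ of the opposite kind with
$$
\theta L\le\tau_1-\tau_0\le C_2L,
$$
and that the top is steady on $[\tau_0,\tau_1]$ outside an interval of length $JC_1+T$.

We treat an off-settled time and measure time from $\tau_0$. The other case follows by exchanging on with off and reversing the signs of $X$ and $e_k$. On $[0,C_2L]$, both $X$ and $Z$ move by at most $\varepsilon BC_2L$, which we make less than $\min\{\omega,\zeta\}/2$. All conclusions of Step 2 therefore hold in this window. The bounds below keep every time we consider inside it.

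No state $k\ge1$ can turn on before time $\theta$. Hence $X(\theta)\le3\xi-\varepsilon\nu\theta<-3\xi$, by the choice of $\xi$. Let $\tau_1$ be the first later time with $X=-3\xi$. State $0$ is on throughout $[\theta,\tau_1]$.

Set $S_0=0$, and let $S_k$ be the first time at which $e_k=-\zeta$. State $k$ is off on $[0,S_k]$. By (9), $e_k\le-m$ up to time $S_{k-1}$, so
$$
S_k\ge S_{k-1}+\theta.
$$
Up to time $\tau_1$, the following also hold by induction on $k$: state $k$ is on from $S_k+\theta$, and $e_k\ge m$ from $S_{k-1}+C_1$. To see this, note that $k-1$ is on from $S_{k-1}+\theta\le S_k$. From then on, $e_k$ rises at rate at least $\nu$ until it reaches $m$, and it stays at least $m$ afterwards. It crosses $[-\zeta,\zeta]$ in time at most $2\zeta/\nu\le\theta$.

Let $S=S_{L-J}$. The top is steadily off on $[0,S]$, so $X$ decreases there and $\tau_1>S$. Consequently
$$
(L-J)\theta\le S\le(L-J)C_1,\qquad X(S)\le3\xi-\varepsilon\nu S.
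$$
Since $|\dot X|\le\varepsilon B$ and $6\xi<\varepsilon\nu\theta$, returning to $-3\xi$ takes at least $\nu(S-\theta)/B$ further time. For large $L$, this exceeds $JC_1+T$.

Thus $e_k\ge m$ for all $k\ge1$ on $[S+JC_1,\tau_1]$, and the top is steadily on from $S'=S+JC_1+T<\tau_1$. After $S'$ we have $\dot X\ge\varepsilon\nu$, while $X(S')\ge-\varepsilon BS'$. Therefore $\tau_1\le S'(1+B/\nu)<C_2L$. Also $\tau_1\ge S_L\ge\theta L$. This proves the claim.

*Step 4: the gap is restored.* Let $\tau_0$ be off-settled with $|Z(\tau_0)-Z^*|\le\omega$. Applying Step 3 twice gives an off-settled time $\tau_0+P$, with $2\theta L\le P\le2C_2L$. Write $Z_0=Z(\tau_0)$ and $\sigma=\sigma(Z_0)$.

By (10), there is a function $H^\circ$ with values in $\{\sigma,-\rho\}$ such that the average of
$$
|H-H^\circ|+|X|+|Z-Z_0|
$$
over the cycle is at most $\delta+O((J+T)/L)+O(\varepsilon L)\le2\delta$. Let $p$ be the fraction of time for which $H^\circ=\sigma$. Since $X$ returns to its starting value, $\psi(H-X)$ has average zero. Hence
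$$
\alpha p\sigma-(1-p)\rho=O(\delta),\qquad\text{so}\qquad p=\frac{\rho}{\rho+\alpha\sigma}+O(\delta).
$$
The average of $H$ is therefore $p\sigma-(1-p)\rho+O(\delta)=f(Z_0)+O(\delta)$, and
$$
Z(\tau_0+P)=(1-\varepsilon P)Z_0+\varepsilon P\bigl(f(Z_0)+O(\delta)\bigr).
$$
Choose $\delta$ so that this error term is at most $(1-\gamma)\omega$, and $\varepsilon$ so that $\varepsilon P\le1$. By (7), $|Z(\tau_0+P)-Z^*|\le\omega$. The cycle thus repeats forever.

Every state turns on and off in each cycle. At off-settled times, both $x_L$ and $z_L$ are at most $g_L-m$. At on-settled times, both are at least $g_L+m$. For $z_L$, this follows from (8) and $2Be^{-T}\le m$. Since $\xi<m$, neither $q(L,a)$ nor $\hat Q(L,a)$ converges. ∎

**Proof of Corollary 2.** For each pair, the martingale $\sum_t\eta_t(I_t-\mu_0)$ converges almost surely. The schedule is therefore almost surely admissible, and Theorem 1 gives the first claim. The second is Theorem 3. For the last, put $\alpha=e^{-2t}$ with $t>0$. Then
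$$
\kappa/\lambda=4\cosh^2(t/2)\,e^{-t\coth t}.
$$
Its logarithmic derivative is $(t-\sinh t)/\sinh^2t<0$, and its limits at $0$ and $\infty$ are $4/e$ and $1$. ∎

### B.4 Central weighting

CW gives a greedy action full weight. We use the extra $D$ states to delay the signal, so that $b$ is greedy while its target is still high.

**Proof of Theorem 4.**

*Step 1: constants.* Put
$$
\rho=1,\qquad Z^*=\frac{1-\alpha}{3+\alpha},\qquad X^*=\frac{\alpha(1-\alpha)}{2+\alpha+\alpha^2}.
$$
Then $Z^*-X^*=2(1-\alpha)^2/[(3+\alpha)(2+\alpha+\alpha^2)]>0$. Choose $L$ so that $\theta=(2-Z^*)/L$ is at most $(Z^*-X^*)/3$, and set $g_k=k\theta$. With $\sigma=\sigma(Z)=g_L+Z-1=1+Z-Z^*$, define
$$
f(Z)=\frac{(1-\alpha)\sigma}{2+1/\sigma+\alpha\sigma},\qquad G(Z)=\frac{\alpha(1-\alpha)\sigma}{1+1/\sigma+\alpha+\alpha^2\sigma}.
$$
We have $f(Z^*)=Z^*$, $f'(Z^*)=4(1-\alpha)/(3+\alpha)^2\in(0,\frac12)$ and $G(Z^*)=X^*$. Fix $\omega\in(0,\theta/4]$ such that
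$$
|f(Z)-Z^*|\le\omega/2\quad\text{and}\quad G(Z)\le X^*+\theta/8\qquad\text{whenever }|Z-Z^*|\le\omega.\tag{11}
$$
Constants now depend only on $\alpha$ and $c$. We choose, in order, a small $\delta$, a large $T$, a large $D$, small $\varepsilon$ and $1-\gamma_0$, and a small $\xi<\varepsilon$.

We work in the region
$$
|Z-Z^*|\le2\omega,\qquad -\theta/2\le X_k\le X^*+\theta/2\quad(k\le L).\tag{12}
$$
While (12) has held, induction along the chain bounds all variables by a constant, provided $(L+D)\xi\le1$. In particular, $X_k$ and $Z$ move at speed $O(\varepsilon)$.

*Step 2: the chain copies and delays state $0$.* For large $T$, the following hold.

- If state $0$ is off throughout $[\tau-T,\tau]$, then at time $\tau$ every $k\le L$ is off and $|v_k|\le\delta$.
- If state $0$ is on throughout $[\tau-T,\tau]$, then at time $\tau$ every $k\le L$ is on.

For the first statement, take $\xi\le3^{-L}\delta$, so that $|v_0|\le3^{-L}\delta$. Once $|v_{k-1}|$ stays below some $\delta'\in[3^{-L}\delta,\delta/3]$, both $|x_k|$ and $|z_k|$ fall below $2\delta'$ within a time depending only on $\delta$ and constants. As $g_k+X_k\ge\theta/2$, state $k$ is then off and $|v_k|\le3\delta'$. Induction on $k$ gives the statement.

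For the second, if $k-1$ is on, then $h_k\ge\gamma(g_{k-1}+Z-\xi)\ge g_k+X^*+\theta$. Within a constant time, $x_k$ exceeds $g_k+X^*+3\theta/4$. By (6), state $k$ is then on and remains on.

For $k>L$, equations (4) and (5) show that $v_k(\tau)$ is within $\xi$ of $\gamma\int_0^\infty e^{-s}v_{k-1}(\tau-s)\,ds$. Consequently
$$
v_{L+D}(\tau)=\gamma^D\,\mathbb E_\Gamma\,v_L(\tau-\Gamma)+O(D\xi),
$$
where $\Gamma$ is a sum of $D$ independent unit exponentials. Chebyshev's inequality gives $\Pr(|\Gamma-D|>D^{2/3})\le D^{-1/3}$.

Put $R=T+D^{2/3}$. Our choices make each of $(R+1)/D$, $D^{-1/3}$, $\varepsilon D$ and $(1-\gamma)D$ at most $\delta$. If state $0$ has the same status throughout $[\tau-D-R,\tau-D+R]$, we obtain
$$
H(\tau)=-1+O(\delta)\ \text{ if it is off},\qquad H(\tau)=\sigma(Z(\tau))+O(\delta)\ \text{ if it is on}.\tag{13}
$$

*Step 3: one cycle.* Call $\tau_0$ *settled* if (12) has held so far, $X_0(\tau_0)=3\xi$, state $0$ is off throughout $[\tau_0-D-R,\tau_0]$, and
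$$
|Z(\tau_0)-Z^*|\le\omega,\qquad -\theta/4\le X_k(\tau_0)\le X^*+\theta/4\quad(k\le L).\tag{14}
$$
Time $0$ is settled. For a further time $10D$ after a settled time, $X_k$ and $Z$ move by $O(\varepsilon D)=O(\delta)$. Thus (12) continues to hold and $X_0=O(\delta)$. Write $\sigma=\sigma(Z(\tau_0))$, which lies in $[0.9,1.1]$.

By (13), $H=-1+O(\delta)$ until $\tau_0+D-R$. Since $\xi$ is small compared with $\varepsilon$, we have $X_0<-3\xi$ at time $\tau_0+1$. Let $\tau_1$ be its next return to $-3\xi$. On $[\tau_0+1,\tau_1]$, state $0$ is on and $(0,b)$ has weight $1$.

Thus $X_0$ falls at rate $\varepsilon c(1+O(\delta))$ until $\tau_0+D-R$. It moves by $O(\varepsilon\delta D)$ over the next $2R+1$ units of time. By (13), it then rises at rate $\varepsilon c(\sigma+O(\delta))$. Hence
$$
\tau_1-\tau_0=D(1+1/\sigma+O(\delta)).
$$

State $0$ has now been on for longer than $D+R$, so $H=\sigma+O(\delta)$ until $\tau_1+D-R$. At time $\tau_1+1$ we have $X_0>3\xi$. State $0$ is then off until the next time $\tau_2$ at which $X_0=3\xi$.

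While state $0$ is off, $|V(0)|\le\xi$ and the target of $(0,b)$ is $-H$. Its weight is therefore $\alpha$ when $H$ is near $\sigma$, and $1$ when $H$ is near $-1$. So $X_0$ rises at rate $\varepsilon c(\alpha\sigma+O(\delta))$ until $\tau_1+D-R$, and falls at rate $\varepsilon c(1+O(\delta))$ from $\tau_1+D+R+1$. Hence
$$
\tau_2-\tau_1=D(1+\alpha\sigma+O(\delta))>D+R+1.
$$

By Step 2, apart from a total time $O(\delta D)$, the cycle consists of the following four phases. The values of $H$ and the relative durations are accurate to $O(\delta)$.

| States $0,\dots,L$ | $H$ | Duration$/D$ | Weight of $(k,b)$ |
|---|---|---|---|
| on | $-1$ | $1$ | $1$ |
| on | $\sigma$ | $1/\sigma$ | $1$ |
| off | $\sigma$ | $1$ | $\alpha$ |
| off | $-1$ | $\alpha\sigma$ | $\alpha$ or $1$ |

In the third phase the weight is $\alpha$ because $b$ is not greedy and its target $-g_k-H$ is below $V(k)=O(\delta)$.

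*Step 4: the gaps are restored.* The unweighted average of $H$ over the cycle is $f(Z(\tau_0))+O(\delta)$. Let $\bar w\in[\alpha,1]$ be the average weight of $(k,b)$ in the last phase. The average of $H$, weighted by the weight of $(k,b)$, is
$$
\frac{\alpha\sigma(1-\bar w)}{1+1/\sigma+\alpha+\bar w\alpha\sigma}+O(\delta).
$$
This fraction lies in $[0,G(Z(\tau_0))]$.

Integrate (4) over the cycle, recalling that $Z$ and $X_k$ vary by only $O(\delta)$ and that $\varepsilon D\le\delta$. Then $Z(\tau_2)$ is a convex combination of $Z(\tau_0)$ and $f(Z(\tau_0))+O(\delta)$. Likewise, $X_k(\tau_2)$ is a convex combination of $X_k(\tau_0)$ and a number within $O(\delta)$ of $[0,G(Z(\tau_0))]$. For small $\delta$, (11) shows that (14) holds at $\tau_2$. So $\tau_2$ is settled, and the cycle repeats forever.

Every state $k\le L$ turns on and off in each cycle. The target $h_1=\gamma v_0$ alternates between $O(\xi)$ and $Z+O(\delta)$ over intervals of length at least $D$, and $Z\ge Z^*-2\omega>0$. Both $x_1$ and $z_1$ follow it, so neither $q(1,a)$ nor $\hat Q(1,a)$ converges. ∎
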